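\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lm}{\lambda_{\max}}

\title{\bf Worst-Case Risk of Joint Mean--Covariance Estimation via the Horseshoe: A Reversal of Zellner's Comparison under Orthogonal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Correlated responses are modeled jointly in the expectation that this improves on separate regressions. We show that under the horseshoe prior the worst-case comparison goes the other way. Consider an orthogonal design with $n$ observations and $p$ predictors, at most $s$ of them active, where $\log n\le s=o(p)$. Fix the number $q$ of responses and an error precision matrix $\Omega_0$ with unit error variances. For the horseshoe--graphical horseshoe prior, with the spectrum of the precision matrix truncated, the maximum squared error risk of the posterior mean is $\{2\kappa(\Omega_0)+o(1)\}s\log(p/s)/n$, where $\kappa(\Omega_0)$ is the squared circumradius of an explicit convex body. Separate horseshoe regressions have $q$ in place of $\kappa(\Omega_0)$. We prove that $\kappa(\Omega_0)>q$ for \emph{every} non-diagonal $\Omega_0$, and that the ratio can be arbitrarily close to $q$. Knowing $\Omega_0$ does not help. In the same setting, the same constant bounds from below the posterior contraction radius of every prior that has exchangeable coefficients and enough Kullback--Leibler mass at zero. For such priors we also give a finite-sample lower bound, without a sharp constant, that allows $p>n$ and $q>n$.
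\end{abstract}

\section{Introduction}

Regression with many correlated responses arises in expression quantitative trait loci (eQTL) analysis, where the expression levels of several genes are regressed on a common set of markers. \citet{ldcb} proposed a fully Bayesian treatment, termed HS-GHS. It places the horseshoe prior \citep{cps} on the regression coefficients and the graphical horseshoe prior \citep{lcb} on the error precision matrix. Their case for a joint model goes back to \citet{zellner}, who showed that using the error correlations improves on equation-by-equation least squares. Their theoretical support is an upper bound on Kullback--Leibler risk, which is favorable because the prior puts much of its mass near zero.

How much of Zellner's gain does the joint horseshoe deliver, and could another shrinkage prior deliver more? For a marker that affects a single gene, there is good reason to expect a gain, since the other genes help to predict the noise. However, a central feature of HS-GHS is that it permits arbitrary sparsity patterns. The guarantee that matches this feature is the maximum risk over all patterns of a given size.

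In this article we compute that risk to first order. We work with an orthogonal design, a fixed number of responses with unit error variances, and a prior on the precision matrix whose spectrum is truncated. The answer reverses Zellner's comparison: \emph{for every non-diagonal precision matrix, the joint horseshoe has strictly larger asymptotic maximum risk than separate horseshoe regressions}. For two responses with correlation $\rho$, the ratio is exactly $1+|\rho|$. For $q$ responses with common correlation $\rho\ge0$, it is $1+(q-1)\rho$. The reason is that the prior charges for each nonzero coefficient, whereas the joint likelihood discounts a group of effects that resembles the noise. The main geometric step is to show that a sufficiently harmful group exists for every correlation matrix, whatever the signs of its entries.

\citet{ldcb} suggest exploring other global-local priors. We show that the obstruction applies to any prior that has exchangeable coefficients and gives enough mass to the Kullback--Leibler neighborhood of zero used in their theorem. This bound concerns the posterior distribution. It has the same constant under orthogonal designs, and a version without a sharp constant holds for every design with normalized columns.

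Section~\ref{sec:form} sets up the problem and reviews earlier work. Section~\ref{sec:risk} gives the exact risk and the comparison with separate regressions, and Section~\ref{sec:class} treats general exchangeable priors. Section~\ref{sec:ex} evaluates the bounds in examples. We close with limitations and open questions. Proofs are in the appendices.

\section{Problem Formulation and Related Works on Sparse Estimation with Correlated Errors}\label{sec:form}

Let $Y=XB+E$, where $X$ is a fixed $n\times p$ matrix, $B$ is $p\times q$, and the rows of $E$ are independent $\mathrm N(0,\Omega^{-1})$. The true values are $B_0$ and $\Omega_0$, and $\E_0$ denotes expectation under them. Throughout, $\Sigma_0=\Omega_0^{-1}$ has unit diagonal, so that the Frobenius loss weighs the responses equally. Its largest eigenvalue is $\lm$. Write
\[
\Theta(s)=\{B:\ B\text{ has at most } s\text{ nonzero rows}\},\qquad L=\log(p/s).
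\]
The pattern of zeros within a row is unrestricted. For a vector $v$, let $|v|$ be the Euclidean norm, $\|v\|_\Omega^2=v'\Omega v$, and $\|v\|_0$ the number of nonzero entries. For a matrix, $\|\cdot\|$ is the operator norm.

The HS-GHS prior is
\[
B_{jk}\sim \mathrm N(0,\lambda_{jk}^2\tau^2),\qquad
\omega_{kl}\sim \mathrm N(0,\eta_{kl}^2\zeta^2)\quad(k<l),
\]
with all scales independent standard half-Cauchy variables and a flat prior on each $\omega_{kk}$. We make one modification. The joint prior is restricted to those $\Omega$ with eigenvalues in $[1/T,T]$ and is then normalized. Such a restriction is also used in the theory of \citet{sagar}.

Let $\hat B$ be the posterior mean. Let $\hat B^{\rm sep}$ be the estimate obtained by fitting the same model with $q=1$ to each column of $Y$. Thus each separate regression learns its own global scale and error variance.

For independent normal means, the minimax risk over $s$-sparse vectors is asymptotically $2s\log(p/s)$ \citep{djhs}. The horseshoe attains this rate with a tuned global scale \citep{vkv}, and \citet{gc} obtain the constant. Data-driven global scales are studied by \citet{vsv} and in the recent preprint arXiv:2612.38493. We claim no novelty for a single response, which serves here as the benchmark.

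For several responses with unknown covariance, \citet{njg} and \citet{sd} prove upper bounds on posterior contraction under spike-and-slab priors. They assume a bounded spectrum and absorb its effect into constants, so their bounds do not decide between joint and separate estimation.

The work closest to our question is frequentist. \citet{js97} study coordinatewise thresholding under correlated noise. \citet{kg} find the minimax rate for a sparse mean under equicorrelation, and observe that the usual upper bound for the lasso on decorrelated data deteriorates along the common factor. Our results give an exact risk, and hence a lower bound, for a joint procedure under every correlation matrix. To our knowledge, neither this risk nor the strict comparison with separate regressions has appeared in the literature.

\section{Exact Worst-Case Risk}\label{sec:risk}

For $S\subseteq\{1,\dots,q\}$, let $P_S$ be the projection onto vectors supported on $S$ that is orthogonal for $\|\cdot\|_\Omega$. Put
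\[
f_\Omega(v,S)=\|P_Sv\|_\Omega^2=(\Omega v)_S'(\Omega_{SS})^{-1}(\Omega v)_S .
\]
This is the reduction in the generalized residual sum of squares from fitting the coordinates in $S$. Define
\[
K=\{v\in\R^q:\ f_{\Omega_0}(v,S)\le |S|\ \text{for all }S\},\qquad
\kappa=\kappa(\Omega_0)=\max_{v\in K}|v|^2 .
\]
The convex body $K$ consists of those $v$ for which $u=0$ minimizes $\|v-u\|_{\Omega_0}^2+\|u\|_0$. When $\Omega_0=I_q$, it is the cube $[-1,1]^q$. Our sharp results use the following regime.

\medskip
\noindent\textbf{Condition (O).} The quantities $q$, $T$ and $\Omega_0$ are fixed, and the eigenvalues of $\Omega_0$ lie in $(1/T,T)$. The design satisfies $X'X=nI_p$, and $n,p,s\to\infty$ with $s\ge\log n$ and $s/p\to0$.

\begin{theorem}\label{thm:risk}
Under Condition (O),
\[
\sup_{B_0\in\Theta(s)}\E_0\|\hat B-B_0\|_F^2=\{2\kappa(\Omega_0)+o(1)\}\frac{sL}{n}.
\]
If $B_0$ has $s_0\le s$ nonzero rows, the risk is at most $\{2\kappa s_0+o(s)\}L/n$, uniformly in $B_0$. Both statements remain true if the prior on $\Omega$ is replaced by a point mass at $\Omega_0$.
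\end{theorem}

The proof is in Appendix~\ref{app:risk}. It shows that a row in the interior of $(2L/n)^{1/2}K$ is shrunk essentially to zero, and that on average no larger shrinkage occurs. The comparison with separate regressions therefore turns on whether $K$ reaches farther from the origin than the cube does. This is not evident, because $K$ is cut out by $2^q-1$ constraints and is shorter than the cube along the $k$th axis whenever $(\Omega_0)_{kk}>1$.

\begin{theorem}\label{thm:geom}
For every positive definite correlation matrix $\Sigma_0$:

(1) One has $q\le\kappa(\Omega_0)\le q\lm$, and $\kappa(\Omega_0)=q$ if and only if $\Sigma_0=I_q$.

(2) For every $\xi\in\{-1,1\}^q$, one has $\kappa(\Omega_0)\ge(\xi'\Sigma_0\xi)^2/(q\lm)$. In particular, $\kappa(\Omega_0)=q\lm$ if $\Sigma_0$ has a leading eigenvector with entries $\pm1$.
\end{theorem}

The proof is in Appendix~\ref{app:geom}. It starts from the extremal choice of signs in the solution of the plank problem by \citet{bang}. The additional step is a coordinatewise damping of these signs, which meets all the constraints of $K$ at once while keeping the $\ell_1$ norm at least $q$.

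\begin{corollary}\label{cor}
Under Condition (O),
\[
\frac{\sup_{B_0\in\Theta(s)}\E_0\|\hat B-B_0\|_F^2}
{\sup_{B_0\in\Theta(s)}\E_0\|\hat B^{\rm sep}-B_0\|_F^2}
\longrightarrow\frac{\kappa(\Omega_0)}{q},
\]
and the limit exceeds one unless $\Omega_0$ is diagonal. If both suprema are taken instead over all matrices with at most $qs$ nonzero entries, the lower limit of the ratio is at least $\kappa(\Omega_0)/q$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:risk}. The second statement shows that the reversal does not depend on measuring sparsity by rows. It also does not come from error in estimating the precision matrix, since it persists when $\Omega_0$ is known.

\section{Lower Bounds for Exchangeable Priors}\label{sec:class}

Call a proper prior $\nu$ on $(B,\Omega)$ \emph{exchangeable} if the marginal law of $B$ is invariant under all permutations of its $pq$ entries. This holds whenever the entries are i.i.d.\ given global hyperparameters. Write $\nu(\cdot\mid Y)$ for the posterior, $p_{B,\Omega}$ for the density of $Y$, and $D$ for Kullback--Leibler divergence. Let
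\[
A=\{(B,\Omega):\ D(p_{0,\Omega_0}\,\|\,p_{B,\Omega})<1\}.
\]
This is the neighborhood $A_{1/n}$ of \citet{ldcb}, centered at $(0,\Omega_0)$. Their risk bound, which follows \citet{barron}, improves as $\nu(A)$ increases. We first record the size of $\nu(A)$ for HS-GHS.

\begin{lemma}\label{lem:mass}
Suppose the columns of $X$ have norm at most $n^{1/2}$, and $\Omega_0$ has eigenvalues in $[2/T,T/2]$ and $s_\Omega$ nonzero entries above the diagonal. Then the prior of Section~\ref{sec:form} satisfies $\log\{1/\nu(A)\}\le C(q+s_\Omega)\log(npqT)$ for an absolute constant $C$.
\end{lemma}

The next theorem shows that a large value of $\nu(A)$ forces the constant $\kappa$ on any exchangeable prior, regardless of its tails or its behavior at the origin.

\begin{theorem}\label{thm:class}
Assume Condition (O). Let $\nu$ be any sequence of exchangeable priors with $\log\{1/\nu(A)\}=o(sL)$. For every $0<\kappa'<\kappa(\Omega_0)$ there are $B_0\in\Theta(s)$ such that
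\[
\E_0\,\nu\big(\|B-B_0\|_F^2\le 2\kappa' sL/n\ \big|\ Y\big)\longrightarrow0 .
\]
\end{theorem}

Thus, for non-diagonal $\Omega_0$, such a posterior can lie almost entirely farther from the truth than the worst-case root mean squared error of $\hat B^{\rm sep}$. To treat general designs, define
\[
H(\Omega_0)=\frac{q}{\min\{v'\Omega_0v:\ |v_k|\ge1\text{ for at least }q/2\text{ indices }k\}} .
\]

\begin{theorem}\label{thm:any}
Let $n$, $q$ and $\Omega_0$ be arbitrary, let $p\ge64s$, and suppose the columns of $X$ have norm at most $n^{1/2}$. For every exchangeable prior and every $\delta\in(0,1)$ there is $B_0\in\Theta(s)$ such that
\[
\E_0\,\nu\Big(\|B-B_0\|_F^2\le\frac{\delta H(\Omega_0)}{1280}\,\frac{qsL}{n}\ \Big|\ Y\Big)
\le\delta+\frac{16\,[4+\log\{1/\nu(A)\}]}{qsL}.
\]
Moreover, $H(\Omega_0)\ge1/32$ for every positive definite correlation matrix $\Sigma_0$.
\end{theorem}

For HS-GHS, under the assumptions of Lemma~\ref{lem:mass}, the last term tends to zero when $(1+s_\Omega/q)\log(npqT)=o(sL)$. This allows both $p$ and $q$ to exceed $n$. In that range, no error structure lets the posterior contract uniformly at a squared rate faster than $qsL/n$. Separate lasso regressions already estimate $B_0$ at that rate under a restricted eigenvalue condition \citep{blt}.

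The results of this section are proved in Appendices~\ref{app:class} and~\ref{app:any}. Both theorems compare the prior mass near the truth with the marginal likelihood, a device used for posterior lower bounds by \citet{castillo} and \citet{csv}.

\section{Examples}\label{sec:ex}

\emph{1. Two responses.} If the errors have correlation $\rho$, Theorem~\ref{thm:geom}(2) gives $\kappa/q=1+|\rho|$. The worst-case loss is thus of first order in $\rho$. By contrast, the conditional error variance $1-\rho^2$, which governs isolated effects, improves only at second order.

\emph{2. Equicorrelation.} If all correlations equal $\rho\in[0,1)$, then $\kappa/q=1+(q-1)\rho$. Taking $v=\one$ gives $H\ge1+(q-1)\rho$ as well. Since $\lm\le q$, the supremum of $\kappa/q$ over all $q\times q$ correlation matrices is exactly $q$.

\emph{3. AR1.} Let $(\Sigma_0)_{kl}=\rho^{|k-l|}$ and $\gamma=(1+|\rho|)/(1-|\rho|)$. Absolute row sums give $\lm\le\gamma$. Take $\xi$ constant if $\rho\ge0$ and alternating otherwise. Then $\xi'\Sigma_0\xi/q\to\gamma$ as $q\to\infty$, so $\kappa/q\to\gamma$ by Theorem~\ref{thm:geom}. If the interior partial correlations have magnitude $0.45$, the value in the AR1 simulations of \citet{ldcb}, then $\gamma=19^{1/2}\approx4.36$. Also $\xi'\Omega_0\xi=1+(q-1)/\gamma$, so $H\ge\min(q,\gamma)/2$. Hence the loss is unbounded even among chain graphs.

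The information in $\Omega_0$ is not harmful in itself. Under Condition (O) with $\Omega_0$ known, fix $\eta>0$. Keep a row of the least squares estimate if its squared $\Omega_0$-norm exceeds $2(1+\eta)L/n$, and otherwise set it to zero. This changes each row by squared length at most $2(1+\eta)\lm L/n$. By the $\chi^2_q$ tail bound, the zero rows contribute $o(s/n)$ to the risk. The maximum risk on $\Theta(s)$ is therefore at most $\{2(1+\eta)\lm+o(1)\}sL/n$. For non-diagonal $\Omega_0$ we have $\lm<q<\kappa$, so for small $\eta$ this block thresholding rule improves on both horseshoe estimates.

\section{Conclusions}

Under orthogonal designs and standardized errors, the worst-case risk of the joint horseshoe is determined by the circumradius of $K$. It exceeds that of separate regressions whenever the errors are correlated. Replacing the horseshoe by another exchangeable prior with comparable mass at zero leaves the same barrier for the posterior. This points to priors that couple the local scales within a row, a form of the coupling that \citet{ldcb} mention as a way to include pathway information.

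These results do not conflict with the simulations of those authors. The unfavorable matrices here have predictors that act on many responses at once, with effects near the detection threshold. Our sharp constants are asymptotic, and they require $p\le n$ and fixed $q$. For $p>n$ we have bounded only the posterior distribution, without a sharp constant. The exact risk of the posterior mean for such designs remains open.

\appendix

\section{Proof of Theorem~\ref{thm:geom}}\label{app:geom}

If $v\in K$, the constraint for $S=\{1,\dots,q\}$ gives $v'\Omega_0v\le q$. Hence $\kappa\le q\lm$. For the lower bounds, note that $\{(\Omega_0)_{SS}\}^{-1}\preceq(\Sigma_0)_{SS}$, since the left side is a conditional covariance matrix. Therefore
\begin{equation}\label{eq:suff}
y_S'(\Sigma_0)_{SS}\,y_S\le|S|\ \text{ for all }S\quad\Longrightarrow\quad\Sigma_0y\in K .
\end{equation}
The vector $y=\lm^{-1/2}\xi$ satisfies this condition, and $|\Sigma_0y|^2\ge(\xi'\Sigma_0y)^2/q$. This proves Part (2).

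For Part (1), choose $\xi\in\{-1,1\}^q$ to maximize $\xi'\Sigma_0\xi$. Changing the signs of responses does not affect $\kappa$, so assume $\xi=\one$. Put $M=\Sigma_0-I_q$ and $\alpha=M\one$. Flipping the signs on a set $R$ changes the quadratic form by $-4\,\one_R'M\one_{R^c}$, which cannot be positive. Hence
\begin{equation}\label{eq:cut}
\one_R'M\one_R\le\sum_{k\in R}\alpha_k\qquad\text{for every }R .
\end{equation}
Singletons give $\alpha_k\ge0$. Let $d_k\in(0,1]$ be the positive root of
\[
d_k^2+\alpha_kd_k=1 .
\]

Fix $S$. Form a random set $R\subseteq S$ by including each $k\in S$ independently with probability $d_k$. Since $M$ has zero diagonal, taking expectations in \eqref{eq:cut} gives $d_S'M_{SS}d_S\le\sum_{k\in S}\alpha_kd_k$. Thus
\[
d_S'(\Sigma_0)_{SS}\,d_S\le\sum_{k\in S}(d_k^2+\alpha_kd_k)=|S|,
\]
and $v=\Sigma_0d$ lies in $K$ by \eqref{eq:suff}. On the other hand,
\[
\one'v=\sum_k(1+\alpha_k)d_k=q+\sum_kd_k(1-d_k).
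\]
So $\kappa\ge(\one'v)^2/q\ge q$, and the last inequality is strict if some $\alpha_k>0$.

If $M\ne0$, then $\xi'M\xi$ is a nonzero multilinear polynomial with mean zero on $\{-1,1\}^q$. Its maximum, which is $\sum_k\alpha_k$, is then positive. If $M=0$, the upper bound gives $\kappa=q$. \qed

\section{Proofs of Theorem~\ref{thm:risk} and Corollary~\ref{cor}}\label{app:risk}

Multiply $Y$ by an orthogonal matrix whose first $p$ rows are $n^{-1/2}X'$. The rows $Z_1,\dots,Z_n$ of the resulting matrix $Z$ are independent $\mathrm N(\theta_j,\Omega^{-1})$, where $\theta=n^{1/2}B$ and $\theta_j=0$ for $j>p$. Put $\theta_0=n^{1/2}B_0$ and
\[
t=n^{1/2}\tau,\qquad t_0=s/p=e^{-L},\qquad t_1=t_0L^{3/4},\qquad t_2=t_0L^2 .
\]
Fix $\eta\in(0,1)$. Positive constants $c$ and $C$ may depend on $q,T,\Omega_0,\eta$, but not on $B_0$. All precision matrices in this appendix have spectrum in $[1/T,T]$, and $L$ is taken sufficiently large.

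The standard horseshoe density $g$ is symmetric and decreasing in $|x|$. By Theorem 1 of \citet{cps},
\[
c\log(1+x^{-2})\le g(x)\le C\log(1+x^{-2}).
\]
For $g_t(x)=g(x/t)/t$, these bounds give
\begin{gather}
g_t(x)\le Ct/x^2,\qquad g_t(x)\ge ct/x^2\quad(|x|\ge t),\label{eq:g1}\\
g_t(x)\le C(b/x)^2g_t(b)\quad(0<|x|\le b),\qquad
\int_{-1}^1g_t\le C\max(1,1/t)\,g_t(1),\label{eq:g2}\\
\int_{-b}^bg_t\le(1+t/b)^{-c}\quad(b>0).\label{eq:g3}
\end{gather}
For \eqref{eq:g3}, observe that $-\log(\int_{-x}^xg)/\log(1+1/x)$ is positive and continuous, with positive lower limits at $0$ and $\infty$.

For $u\in\R^q$ write $g_t(u)=\prod_kg_t(u_k)$. Let $\phi_\Omega$ be the $\mathrm N(0,\Omega^{-1})$ density, $m_{t,\Omega}=\phi_\Omega*g_t$, and $m_*=m_{t_0,\Omega_0}$. Given $(t,\Omega)$, the rows of $\theta$ are independent under the posterior. A row with observation $z$ has density $\phi_\Omega(z-u)g_t(u)/m_{t,\Omega}(z)$, and we write $\E_{z,t,\Omega}$ for expectation under it. By symmetry and \eqref{eq:g1},
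\begin{equation}\label{eq:null}
\frac{m_{t,\Omega}(z)}{\phi_\Omega(z)}=\int\cosh(u'\Omega z)\,e^{-\|u\|_\Omega^2/2}g_t(u)\,du\ge1-Ct .
\end{equation}

\subsection{Estimates for one row}

The first lemma is a multivariate form of the bounded shrinkage property of heavy-tailed priors \citep{js04}.

\begin{lemma}\label{lem:mom}
For all $z$, $t$, $\Omega$ and $S$,
\begin{gather}
\E_{z,t,\Omega}\exp\{(1-\eta)f_\Omega(z-u,S)/2\}\le C\max(1,1/t)^{|S|},\label{eq:mom}\\
m_{t,\Omega}(z)\le C\{(1+t)/t_0\}^q\,m_*(z).\label{eq:crude}
\end{gather}
\end{lemma}

\begin{proof}
Fix $a>0$, and for $\mu\in\R$ let $b=1+|\mu|$. By \eqref{eq:g2}, $g_t(x)\le C(2+|x-\mu|)^2g_t(b)$ for $|x|\ge1$. Also by \eqref{eq:g2}, the mass of $[-1,1]$ is at most $C\max(1,1/t)b^2g_t(b)$. Hence
\begin{equation}\label{eq:one}
\int e^{-a(x-\mu)^2}g_t(x)\,dx\le C_a\max(1,1/t)\,g_t(1+|\mu|).
\end{equation}
The same integral is at least $c_a\,g_t(1+|\mu|)$, as one sees by restricting it to $|x-\mu|\le1$.

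Condition on $u_{S^c}$. Then $f_\Omega(z-u,S)=(u_S-\mu)'\Omega_{SS}(u_S-\mu)$ for a vector $\mu$ that does not depend on $u_S$. The conditional density of $u_S$ is proportional to $e^{-f_\Omega(z-u,S)/2}\prod_{k\in S}g_t(u_k)$. The conditional expectation in \eqref{eq:mom} is thus a ratio of two integrals, with integrands $e^{-\eta f_\Omega/2}\prod g_t$ and $e^{-f_\Omega/2}\prod g_t$. Bound $f_\Omega$ below and above by multiples of $|u_S-\mu|^2$, and apply the two one-dimensional bounds in each coordinate. This gives \eqref{eq:mom}.

The same bounds and \eqref{eq:g1} give $m_{t,\Omega}(z)\le C(1+t)^q\prod_k(1+|z_k|)^{-2}$ and $m_*(z)\ge ct_0^q\prod_k(1+|z_k|)^{-2}$. This proves \eqref{eq:crude}.
\end{proof}

Define the convex functions
\[
N(r)=\max_{S\ne\emptyset}\frac{f_{\Omega_0}(r,S)}{|S|},\qquad
W(r)=\{(1-\eta)N(r)/2-L\}_+ .
\]
Since $K=\{N\le1\}$,
\begin{equation}\label{eq:gauge}
|r|^2\le\kappa N(r)\le\frac{2\kappa}{1-\eta}\{L+W(r)\}.
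\end{equation}

\begin{lemma}\label{lem:fine}
If $\|\Omega-\Omega_0\|\le1/L$, then for all $z$ and $t$,
\[
\int e^{W(z-u)/2}\phi_\Omega(z-u)g_t(u)\,du\le C\max(1,t/t_0)^q\,m_*(z).
\]
\end{lemma}

\begin{proof}
Let $\Psi=e^W\phi_{\Omega_0}$. We have $\phi_\Omega(r)\le C\phi_{\Omega_0}(r)e^{|r|^2/(2L)}$, so \eqref{eq:gauge} gives $e^{W/2}\phi_\Omega\le C\Psi$.

Let $U$ be uniform on $[-t_0,t_0]^q$. Convexity gives $\E W(r-U)\ge W(r)$, and $\E\|r-U\|_{\Omega_0}^2\le\|r\|_{\Omega_0}^2+C$. By Jensen's inequality, $\Psi(r)\le C\,\E\Psi(r-U)$.

If $u\sim g_t$ independently of $U$, each coordinate of $u+U$ has density at most $1/(2t_0)$ everywhere, and at most $Ct/x^2$ for $|x|>2t_0$. This density is therefore at most $C\max(1,t/t_0)g_{t_0}(x)$. It follows that the integral in the lemma is at most
\[
C\max(1,t/t_0)^q\,m_*(z)\,\E_{z,t_0,\Omega_0}e^{W(z-u)}.
\]
Finally, \eqref{eq:mom} and the concavity of $x\mapsto x^{1/|S|}$ bound the last expectation by $1+e^{-L}\sum_{S\neq\emptyset}(Ce^{|S|L})^{1/|S|}\le C$.
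\end{proof}

\begin{lemma}\label{lem:mean}
For $t\le t_1$, the mean $\hat u=\E_{z,t,\Omega}\,u$ satisfies $|\hat u|\le C(1+|z|)$ and
\[
|\hat u|\le C\log(e+|z|)\sum_{S\ne\emptyset}t^{|S|}(1+|z|)^{|S|-1}e^{f_\Omega(z,S)/2}.
\]
\end{lemma}

\begin{proof}
Let $h(u)=u'\Omega z-\|u\|_\Omega^2/2$. Then $\hat u=\int ue^hg_t\big/\int e^hg_t$, and the denominator is at least $1/2$ by \eqref{eq:null}. If $\|u\|_\Omega\ge4\|z\|_\Omega$, then $h(u)\le-\|u\|_\Omega^2/4$ and $|u|e^{h(u)}\le C$. This proves the first bound.

For the second, put $\rho=1/(1+|z|)$ and split the numerator according to $S=\{k:|u_k|>\rho\}$. On the region $S=\emptyset$, symmetry replaces $e^{u'\Omega z}$ by $\sinh(u'\Omega z)$, whose modulus there is at most $C|u||z|$. By \eqref{eq:g1}, this region contributes at most $C|z|t\rho\le Ct$.

For $S\ne\emptyset$, regard $u_S$ as a vector in $\R^q$. Since $|P_Sz|\le C|z|$,
\[
h(u)\le h(u_S)+C\rho(|z|+|u_S|)\le\tfrac12f_\Omega(z,S)-c|u_S-P_Sz|^2+C .
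\]
Also $|u|\le C\sum_{k\in S}|u_k|$. In the $k$th term, the integral over $u_k$ is at most
\[
Ct\sup_\mu\int_{|x|>\rho}|x|^{-1}e^{-c(x-\mu)^2}dx\le Ct\log(e/\rho).
\]
Each other coordinate in $S$ contributes at most $Ct/\rho$, and each coordinate outside $S$ contributes at most one.
\end{proof}

\subsection{The posterior of the hyperparameters}

Let $J$ index the nonzero rows of $B_0$, so that $|J|=s_0\le s$. Call the rows in $\{1,\dots,p\}\setminus J$ null. We write $\P$ and $\E$ for the joint law of the true data and a draw $(\theta,t,\Omega)$ from the posterior. Let
\[
\mathcal G=\{t\le t_1,\ \|\Omega-\Omega_0\|\le1/L\}.
\]

\begin{lemma}\label{lem:loc}
Uniformly in $B_0\in\Theta(s)$, one has $\P(\mathcal G^c)\le e^{-csL^{1/4}}$ and $\E[\|\theta-\theta_0\|_F^2\one_{\mathcal G^c}]\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the normalizing constant.} Let $Q_{t,\Omega}$ be the law of $(Z_j)_{j\notin J}$ under which the rows are independent, null rows have density $m_{t,\Omega}$, and rows $j>p$ have density $\phi_\Omega$. Let $\Lambda(t,\Omega)$ be its likelihood ratio to the true law. The posterior density of $(t,\Omega)$ with respect to the prior is proportional to
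\[
\Lambda(t,\Omega)\prod_{j\in J}\frac{m_{t,\Omega}(Z_j)}{m_*(Z_j)}.
\]
Suppose $t_0\le t\le2t_0$ and $(1-1/n)\Omega_0\preceq\Omega\preceq\Omega_0$. Then $\phi_\Omega\ge(1-1/n)^{q/2}\phi_{\Omega_0}$, and $g_t\ge g_{t_0}/2$ in each coordinate. By \eqref{eq:null}, the last display is at least $c(1-Ct_0)^p2^{-qs}\ge e^{-Cs}$ for all data.

These $(t,\Omega)$ have prior probability at least $n^{-C}\ge e^{-Cs}$. Indeed, $t_0\ge1/n$, and the prior on $\Omega$ either has a density bounded below near $\Omega_0$ or is the point mass there. So the normalizing constant is at least $e^{-Cs}$.

Consequently, for a set $\mathcal R$ of hyperparameters, an event $G$ determined by the null rows, and a function $F\ge0$,
\begin{equation}\label{eq:master}
\E\Big[\one_G\one_{\mathcal R}\prod_{j\in J}F(Z_j-\theta_j)\Big]
\le e^{Cs}\sup_{(t,\Omega)\in\mathcal R}Q_{t,\Omega}(G)
\Big\{\sup_z\frac{((F\phi_\Omega)*g_t)(z)}{m_*(z)}\Big\}^{s_0}.
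\end{equation}

\emph{Step 2: two tests.} Put $b=2L^{1/2}$. Let $G_1$ be the event that at most $s$ null rows have $|Z_{j1}|>b$. Then $\P(G_1^c)\le\binom ps t_0^{2s}\le(et_0)^s$.

Since $g_t$ is symmetric and unimodal, \eqref{eq:g3} gives $Q_{t,\Omega}(|Z_{j1}|\le b)\le(1+t/b)^{-c}$ for a null row. A union bound over the exceptional rows, and the exponential Markov inequality, give respectively
\begin{equation}\label{eq:test}
Q_{t,\Omega}(G_1)\le e^{2sL}(1+t/b)^{-cp},\qquad
Q_{t,\Omega}(G_1)\le e^{s-cpt/b}\quad(t\le b).
\end{equation}

Let $w$ range over the sums of two, possibly equal, coordinate vectors of $\R^q$. The numbers $\chi_w(\Omega)=\exp(-w'\Omega^{-1}w/2)$ determine $\Omega$, smoothly near $\Omega_0$. So there is $c_1>0$ such that, for all $0<\varepsilon\le1$ and all positive definite $\Omega$,
\begin{equation}\label{eq:cos}
\|\Omega-\Omega_0\|>\varepsilon\quad\Longrightarrow\quad
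\max_w|\chi_w(\Omega)-\chi_w(\Omega_0)|>3c_1\varepsilon .
\end{equation}
Let $G_2$ be the event that, for each $w$, the average of $\cos(w'Z_j)$ over null rows is within $c_1/L$ of $\chi_w(\Omega_0)$. Under $Q_{t,\Omega}$ this average has mean $\chi_w(\Omega)+O(t)$, and $t_2=o(1/L)$. Hoeffding's inequality gives $\P(G_2^c)\le Ce^{-cp/L^2}$. It gives the same bound for $Q_{t,\Omega}(G_2)$ when $t\le t_2$ and $\|\Omega-\Omega_0\|>1/L$.

\emph{Step 3: three regions.} Apply \eqref{eq:master} with $F=1$ and $G=G_1\cap G_2$, and recall that $p=se^L$.
\begin{itemize}
\item If $t>t_2$, use \eqref{eq:crude}, the first part of \eqref{eq:test}, and $1+t\le b(1+t/b)$. The bound is $\sup_{t>t_2}e^{CsL}(1+t/b)^{qs-cp}\le\exp(CsL-csL^{3/2})$.
\item If $t\le t_2$ and $\|\Omega-\Omega_0\|>1/L$, use \eqref{eq:crude} and $G_2$. The bound is $\exp(CsL-cp/L^2)$.
\item If $t_1<t\le t_2$ and $\|\Omega-\Omega_0\|\le1/L$, use Lemma~\ref{lem:fine} and the second part of \eqref{eq:test}. The bound is $\exp(Cs\log L-csL^{1/4})$.
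\end{itemize}
Adding $\P(G^c)$ proves the first claim.

\emph{Step 4: moments.} By \eqref{eq:master} and \eqref{eq:crude}, $\P(t<e^{-x})\le e^{CsL-x}$ for $x\ge0$. Hence $\E\{\log_+(1/t)\}^2\le C(sL)^2$. Taking $S=\{1,\dots,q\}$ in \eqref{eq:mom} gives $\E_{z,t,\Omega}|z-u|^4\le C\{1+\log_+(1/t)\}^2$. It follows that
\[
\E\|\theta-\theta_0\|_F^4\le Cp^2(sL)^2\le Cp^4 .
\]
Since $s\ge\log n\ge\log p$, the probability $\P(\mathcal G^c)$ tends to zero faster than any power of $1/p$. The Cauchy--Schwarz inequality proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

By Lemma~\ref{lem:loc}, $n^{1/2}(\hat B-B_0)$ differs by $o(1)$ in mean square from
\[
\Delta=\E[(\theta-\theta_0)\one_{\mathcal G}\mid Y].
\]
It suffices to evaluate $\E\|\Delta\|_F^2$. We use repeatedly that, on $\mathcal G$,
\begin{equation}\label{eq:lip}
|f_\Omega(z,S)-f_{\Omega_0}(z,S)|\le C|z|^2/L .
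\end{equation}

\emph{Null rows.} For a null row, $|\Delta_j|$ is at most the supremum over $\mathcal G$ of $|\hat u|$ at $z=Z_j$. Choose $C_1$ so large that the event $|Z_j|^2>C_1L$ contributes $O(t_0^2)$ to $\E|\Delta_j|^2$. This is possible by the first bound of Lemma~\ref{lem:mean}. Off that event, Lemma~\ref{lem:mean} and \eqref{eq:lip} give
\[
|\Delta_j|^2\le C\sum_{S\ne\emptyset}\min\big\{L^{1/2},\ t_1^{|S|}L^{(|S|-1)/2}(\log L)\,e^{V_S/2}\big\}^2,
\]
where $V_S=f_{\Omega_0}(Z_j,S)\sim\chi^2_{|S|}$.

For $|S|\ge2$, use $\min(x,y)^2\le x^{4/3}y^{2/3}$ and $\E e^{V_S/3}<\infty$. The expectation of the term is then at most $L^Ct_1^{4/3}=o(t_0)$.

For $|S|=1$, put $\beta=t_1\log L$ and define $x_*>0$ by $\beta e^{x_*^2/2}=L^{1/2}$. Then $x_*\asymp L^{1/2}$, and the expectation of the term is at most
\[
L\,\P(V_S>x_*^2)+\beta^2\int_{-x_*}^{x_*}e^{x^2/2}dx
\le\frac{C}{x_*}\big(Le^{-x_*^2/2}+\beta^2e^{x_*^2/2}\big)\le C\beta .
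\]
So the null rows contribute in total $O(pt_1\log L)=O(sL^{3/4}\log L)=o(sL)$.

\emph{Nonzero rows, upper bound.} Let $r_j=Z_j-\theta_j$. Apply \eqref{eq:master} with $F=e^{W/2}$, $\mathcal R=\mathcal G$ and $G$ the whole sample space. Lemma~\ref{lem:fine} gives
\[
\E\Big[\one_{\mathcal G}\exp\Big\{\sum_{j\in J}W(r_j)/2\Big\}\Big]\le e^{Cs\log L}.
\]
By Jensen's inequality, $\E[\one_{\mathcal G}\sum_{j\in J}W(r_j)]\le Cs\log L$. Now use $|\theta_j-\theta_{0j}|^2\le(1+\eta)|r_j|^2+(1+1/\eta)|Z_j-\theta_{0j}|^2$ together with \eqref{eq:gauge}. This yields
\[
\sum_{j\in J}\E|\Delta_j|^2\le\frac{1+\eta}{1-\eta}\,2\kappa s_0L+Cs\log L .
\]
Since $\eta$ is arbitrary, the upper bounds in the theorem follow.

\emph{Nonzero rows, lower bound.} Choose $v_*\in K$ with $|v_*|^2=\kappa$. On any set $J$ of $s$ rows, put
\begin{equation}\label{eq:truth}
\theta_{0j}=(1-\eta)(2L)^{1/2}v_* .
\end{equation}
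For $j\in J$, the event $|Z_j-\theta_{0j}|\le L^{1/4}$ has probability tending to one. On it, \eqref{eq:lip} gives $f_\Omega(Z_j,S)/2\le(1-\eta)L|S|$ for all $S$, uniformly on $\mathcal G$. Lemma~\ref{lem:mean} then gives $|\hat u|\le L^Ce^{-\eta L}\to0$. Hence $\Delta_j=-\theta_{0j}\P(\mathcal G\mid Y)+o(1)$ on this event. Since $\P(\mathcal G\mid Y)\to1$ in probability,
\[
\E\|\Delta\|_F^2\ge\{1-o(1)\}(1-\eta)^2\,2\kappa sL .
\]
Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

Each column of $Y$ follows the model with $q=1$ and unit variance, for which $\kappa=1$. The choice \eqref{eq:truth} can be made on the same rows in every column. So the maximum risk of $\hat B^{\rm sep}$ on $\Theta(s)$ is $\{2q+o(1)\}sL/n$, and the first claim follows from Theorems~\ref{thm:risk} and~\ref{thm:geom}.

Now suppose that column $k$ has $s_k$ nonzero entries, with $\sum_ks_k\le qs$. Apply the second statement of Theorem~\ref{thm:risk} to each column, with $qs$ in place of $s$. The total risk of $\hat B^{\rm sep}$ is at most $\{2\sum_ks_k+o(s)\}L/n\le\{2q+o(1)\}sL/n$. This class of matrices contains $\Theta(s)$, so the lower bound for $\hat B$ still applies. \qed

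\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

Keep the coordinates $Z$ and $\theta$ of Appendix~\ref{app:risk}. The matrix $\Omega$ now ranges over all positive definite matrices. Choose $\eta\in(0,1)$ with $(1-\eta)^3\kappa\ge\kappa'$, and take $\theta_0$ from \eqref{eq:truth}. It suffices to show that the posterior probability of
\[
\mathcal B=\{\|\theta-\theta_0\|_F^2\le(1-\eta)\|\theta_0\|_F^2\}
\]
tends to zero in probability. By the triangle inequality, on $\mathcal B$,
\begin{equation}\label{eq:ball}
\|\theta\|_F^2\le CsL,\qquad\sum_{j\in J}|\theta_j|^2\ge csL .
\end{equation}
Let $\ell=p_{B,\Omega}(Y)/p_{0,\Omega_0}(Y)$, so that $\nu(\mathcal B\mid Y)=\int_{\mathcal B}\ell\,d\nu\big/\int\ell\,d\nu$. If $\lambda_1,\dots,\lambda_q$ are the eigenvalues of $\Sigma_0\Omega$, then for any design
\begin{equation}\label{eq:kl}
D(p_{0,\Omega_0}\|p_{B,\Omega})=D_1+D_2,\quad
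D_1=\frac n2\sum_i(\lambda_i-1-\log\lambda_i),\quad
D_2=\frac12\tr(XB\Omega B'X').
\end{equation}

\emph{Denominator.} On $A$ we have $\|\Omega-\Omega_0\|\le Cn^{-1/2}$ and $\|\theta\|_F\le C$. Also
\[
\log\ell=\sum_j\theta_j'\Omega Z_j-D_1-D_2-\tfrac12\tr\{(\Omega-\Omega_0)(Z'Z-n\Sigma_0)\}.
\]
Since $\E_0\|Z'Z-n\Sigma_0\|\le C(n^{1/2}+sL)$, it follows that
\[
\E_0|\log\ell|\le C\{1+(sL)^{1/2}+sLn^{-1/2}\}=o(sL)
\]
uniformly on $A$. Apply Jensen's inequality under $\nu(\cdot\mid A)$, and then Markov's inequality. For each fixed $a>0$, this gives $\int\ell\,d\nu\ge e^{-asL}$ with probability tending to one.

\emph{Numerator.} Fix a small $\varepsilon>0$. Let $G_1$ be the event $\sum_{j\in J}|Z_j-\theta_{0j}|^2\le2qs$. Let $G_2$ be the event that, for each $w$ in \eqref{eq:cos}, the average of $\cos(w'Z_j)$ over all $n-s$ rows outside $J$ is within $c_1\varepsilon$ of $\chi_w(\Omega_0)$. The event $G=G_1\cap G_2$ has probability tending to one.

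First let $\theta\in\mathcal B$ and $\|\Omega-\Omega_0\|>\varepsilon$. Under $(\theta,\Omega)$, the averages in $G_2$ have means $\chi_w(\Omega)+O(sL/n)$ by \eqref{eq:ball}, and $sL=o(n)$. By \eqref{eq:cos} and Hoeffding's inequality, $G_2$ has probability at most $2e^{-c\varepsilon^2n}$ under $(\theta,\Omega)$. On $G_1$ we have $p_{B_0,\Omega_0}/p_{0,\Omega_0}\le e^{CsL}$. Therefore
\[
\E_0[\one_G\ell]\le2e^{CsL-c\varepsilon^2n}\le e^{-sL}.
\]

Next let $\theta\in\mathcal B$ and $\|\Omega-\Omega_0\|\le\varepsilon$. Call an entry of $\theta$ large if its modulus exceeds $\varepsilon L^{1/2}$. For $j\in J$, let $u_j$ be $\theta_j$ with all other entries set to zero, and put $k=\sum_{j\in J}\|u_j\|_0$. On $G_1$, the logarithm of the factor of $\ell$ coming from the rows in $J$ is at most
\[
\sum_{j\in J}\big(u_j'\Omega_0\theta_{0j}-\tfrac12\|u_j\|_{\Omega_0}^2\big)+C\varepsilon sL+CsL^{1/2}.
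\]
The error terms come from replacing $\Omega$, $\theta_j$ and $Z_j$ by $\Omega_0$, $u_j$ and $\theta_{0j}$. The constant $C$ does not depend on $\varepsilon$. Since $v_*\in K$,
\[
u_j'\Omega_0\theta_{0j}\le(1-\eta)(2L\|u_j\|_0)^{1/2}\|u_j\|_{\Omega_0}
\le L\|u_j\|_0+\tfrac12(1-\eta)^2\|u_j\|_{\Omega_0}^2 .
\]
By \eqref{eq:ball}, $\sum_{j\in J}|u_j|^2\ge(c-q\varepsilon^2)sL$. For sufficiently small $\varepsilon$, the logarithm is therefore at most $kL-c_2sL$ with $c_2>0$. The factor of $\ell$ from the remaining rows has expectation one. Hence $\E_0[\one_G\ell]\le e^{kL-c_2sL}$.

A matrix in $\mathcal B$ has at most $Cs/\varepsilon^2$ large entries. By exchangeability, given their number, their positions form a uniformly distributed subset under the prior. The prior probability that $\theta\in\mathcal B$ and that $k$ specified entries are large is thus at most $(C\varepsilon^{-2}e^{-L})^k$. Summing over the $2^{qs}$ patterns in the rows $J$ gives
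\[
\E_0\Big[\one_G\int_{\mathcal B}\ell\,d\nu\Big]\le e^{-sL}+e^{C_\varepsilon s-c_2sL}.
\]
Markov's inequality and the bound on the denominator complete the proof. \qed

\section{Proofs of Theorem~\ref{thm:any} and Lemma~\ref{lem:mass}}\label{app:any}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $v$ attain the minimum in the definition of $H$. Put
\[
k=\lceil q/2\rceil,\qquad x=\frac{ksL}{8},\qquad a^2=\frac{\delta kL}{40n\,v'\Omega_0v}.
\]
Let $B_0$ have $s$ nonzero rows, each equal to $\pm av$. By averaging over signs, we may choose them so that
\[
\tr(XB_0\Omega_0B_0'X')\le nsa^2\,v'\Omega_0v=\delta x/5 .
\]
Let $\mathcal B=\{\|B-B_0\|_F^2\le ksa^2/8\}$. This contains the ball in the theorem, because $ksa^2/8\ge\delta HqsL/(1280n)$.

Fix $ks$ positions at which $B_0$ has modulus at least $a$. A matrix $B\in\mathcal B$ differs from $B_0$ by $a/2$ or more in at most $ks/2$ positions. So the set of positions where $B$ has modulus greater than $a/2$ has at most $2qs$ elements, and it contains at least half of the fixed positions. Exchangeability and $p\ge64s$ give
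\[
\nu(\mathcal B)\le2^{ks}(2s/p)^{ks/2}\le e^{-2x}.
\]

On $A$, every $\lambda_i$ in \eqref{eq:kl} is less than $5$, so $\Omega\preceq5\Omega_0$. Hence, on $A$,
\[
D(p_{B_0,\Omega_0}\|p_{B,\Omega})\le D_1+2D_2+\tr(XB_0\Omega B_0'X')\le2+\delta x .
\]
Write $p_0=p_{B_0,\Omega_0}$ and $m=\int p_{B,\Omega}\,d\nu$. Jensen's inequality gives $D(p_0\|m)\le2+\delta x+\log\{1/\nu(A)\}$. Since $\E_0\log_+(m/p_0)\le1$, the event $\log(p_0/m)>x$ has probability at most $\{D(p_0\|m)+1\}/x$. Off this event, $\nu(\mathcal B\mid Y)\le e^x\int_{\mathcal B}(p_{B,\Omega}/p_0)\,d\nu$. Therefore
\[
\E_0\,\nu(\mathcal B\mid Y)\le\frac{D(p_0\|m)+1}{x}+e^{-x}\le\delta+\frac{4+\log\{1/\nu(A)\}}{x},
\]
and $x\ge qsL/16$.

Finally, let $V\sim\mathrm N(0,16\Sigma_0)$. Each coordinate has modulus below one with probability at most $0.2$. By Markov's inequality, more than half of them do so with probability at most $0.4$, and $V'\Omega_0V>32q$ with probability at most $0.5$. Some value of $V$ avoids both events, so $H\ge1/32$.
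\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Constants in this proof are absolute. The prior is obtained by drawing each $\omega_{kk}$ uniformly on $(0,T)$ and then conditioning on the spectral restriction. Put $\varepsilon=1/(2npqT)$, and suppose every entry of $B$ and of $\Omega-\Omega_0$ has modulus at most $\varepsilon$. Then $\|\Omega-\Omega_0\|_F\le1/(2nT)$, so the spectral restriction holds. In \eqref{eq:kl} we have $\sum_i(\lambda_i-1)^2\le1/(16n^2)$, so $D_1\le1/32$. Also $D_2\le1/8$. Thus $(B,\Omega)\in A$, and it suffices to bound the probability of this event before conditioning.

Restrict $\tau$ and $\zeta$ to $[\gamma,2\gamma]$, where $\gamma=c_0\varepsilon/(pq^2)$ and $c_0$ is small. This has probability at least $c\gamma^2$. Given such scales, \eqref{eq:g1} and a union bound show that all entries whose target is zero are within $\varepsilon$ of it with probability at least $1/2$. Independently, each of the other $s_\Omega$ off-diagonal entries is within $\varepsilon$ of its target with probability at least $c\varepsilon\gamma/T^2$, and each diagonal entry with probability at least $\varepsilon/T$. Multiplying these bounds proves the lemma.
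\end{proof}

\end{document}
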